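\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{thm}{Theorem}[section]

\title{Train Tracks on Credit:\\ Sharp Pillar Counts for Cars with Many Wheels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuszmaul proved that $n$ wheels, placed arbitrarily along $f$ feet of a train
car, can be kept supported for $\ell$ feet by $O(\ell\log n/n)$ one-foot
pillars, and that this order is optimal already for $f=2n$. We sharpen both
halves of this tradeoff, past the leading constant and into the second-order
term, whenever $n/f$ is bounded away from $0$ and $1$.

For $f=2n$, the best earlier bound we know of is $\log_2 n+O(1)$ pillars per
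$f$ feet. We show that every car can be supported with
$\log_2 n-(\frac12-o(1))\log_2\log n$. For cars whose wheels are evenly spread
on large scales, we determine the worst case up to an additive constant: it is
\[
  \log_2 n-\log_2\log n+O(1),
\]
and an explicit car attains it. Finally, almost every car needs exactly
$\log_2 n-(2+o(1))\log_2\log n$, so the random cars behind the original lower
bound are not the hardest ones. The main new tool is a randomized algorithm
that borrows pillars from the part of the track that it has yet to build.
\end{abstract}

\paragraph{Building on Credit.}
Picture a crew putting up pillars across a valley, from left to right, on a
budget of one pillar a day. Now and then the crew finds a spot where none of
the train's wheels would rest on a pillar. It could buy an extra pillar. It
could also put up tomorrow's pillar today, and take tomorrow off. Borrowing
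looks free, but it leaves a thin patch in the track. One car length later,
when the borrowed pillar is behind the train and the thin patch is still under
it, the crew may have to borrow again. We will see that the debt stays under
control even on a budget that is too small for the usual constructions.

The problem comes from Kuszmaul~\cite{Kuszmaul}, and as in that paper we look
at one quarter of the train car. A \defn{car} is a set
$C\subseteq[f]=\{1,\dots,f\}$ of $n$ \defn{wheels}, and the other elements of
$[f]$ are its \defn{holes}. A set $T$ of integer \defn{pillars}
\defn{supports position $k$} if $(C+k)\cap T\ne\emptyset$. An $\ell$-foot
track is a set $T\subseteq[\ell]$ that supports positions $0,\dots,\ell-f$.
Kuszmaul showed that $\ell(1+\ln n)/n$ pillars always suffice, and used a
random car with $f=2n$ to show that this is optimal up to a constant factor.

In the language of covering the integers by translates, such bounds go back to
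Lorentz~\cite{Lorentz} and Newman~\cite{Newman}. Newman proved that, when $f$
is unrestricted, the worst case is $(1+o(1))(\ln n)/n$ pillars per foot.
Bollob\'as, Janson and Riordan~\cite{BJR} give a thorough account, and they
ask about the second-order term for finite groups (their Question~4.6). We
study the second-order term on the line, for cars with a prescribed density
of wheels.

\paragraph{The Starting Point: A Loop Costs More Than a Line.}
Throughout, set
\[
  q=\frac{f}{f-n}\qquad\text{and}\qquad t=\log_q f,
\]
so that holes make up a $1/q$ fraction of the car. Pick $\lfloor t\rfloor+1$
independent random residues modulo $f$, and put pillars at all integers in
these residue classes. Each of the $f$ classes of positions is unsupported
with probability $q^{-\lfloor t\rfloor-1}<1/f$. So some choice gives an
$f$-periodic track, with at most $t+1$ pillars per period, that supports every
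position. We call it the \defn{loop track}. This is the bound
of~\cite[(3.9)]{BJR}. When $f=O(n)$ it beats $(1+\ln n)/n$ pillars per foot by
a constant factor, and it is the bound that we have to improve.

For $f$-periodic tracks, no general improvement beyond an additive constant is
possible (see Section~\ref{sec:lower}). On a loop, all $f$ positions must be
supported by the same few pillars. On a line we can finish the positions in
small groups, one group after another, and let lucky groups pay for unlucky
ones. With groups of $b$ positions, the price drops from $\log_q f$ to about
$\log_q b$.

\paragraph{Plan of the Paper.}
Section~\ref{sec:upper} turns this idea into an algorithm that works for every
car. It does best on \defn{balanced} cars, meaning those with
\[
  \Bigl|\,|C\cap[x]|-\frac{nx}{f}\Bigr|\le\frac{f}{\ln^2 f}
  \qquad\text{for all }x\in[f].
\]
This condition says nothing about the fine arrangement of the wheels, and
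almost every car satisfies it. Section~\ref{sec:lower} constructs a balanced
car on which the algorithm is optimal up to an additive constant.
Section~\ref{sec:random} finds the second-order term for a random car. When
$n/f$ is bounded away from $0$ and $1$, the results are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
 Cars & Pillars per $f$ feet & \\ \hline
 every car & at most $t-(\frac12-o(1))\log_q t$ & Theorem~\ref{thm:upper}\\
 every balanced car & at most $t-\log_q t+O(1)$ & Theorem~\ref{thm:upper}\\
 some balanced car ($q$ a prime power) & at least $t-\log_q t-2$
   & Theorem~\ref{thm:lower}\\
 almost every car & $t-(2+o(1))\log_q t$ & Theorem~\ref{thm:random}
\end{tabular}
\end{center}

In particular, the worst car at any such density needs
$\log_q f-\Theta(\log\log f)$ pillars per $f$ feet. We do not determine the
constant in this $\Theta$ when unbalanced cars are allowed (for $f=2n$ it lies
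between $\frac12$ and $1$, with logarithms to base $2$), and we make no new
claim when $f/n$ is unbounded.

\section{Train Cars with Many Wheels}\label{sec:upper}

Fix $\varepsilon>0$ and assume from now on that
$\varepsilon f\le n\le(1-\varepsilon)f$. Constants may depend on
$\varepsilon$, and $f$ is sufficiently large. Thus $q$ is bounded and bounded
away from $1$, and $t=\Theta(\ln f)$. We will often use the integer
\[
  R=\lceil4\log_q t\rceil .
\]

It is convenient to remove $\ell$ from the problem. Let $p(w)$ be the least
number of pillars that support $w$ consecutive positions. This function is
subadditive, so we can define
\[
  \cost(C)=f\cdot\lim_{w\to\infty}\frac{p(w)}{w}=f\cdot\inf_w\frac{p(w)}{w}.
\]
Repeating an optimal set of pillars every $w$ feet gives a periodic track of
density at most $p(w)/w$ that supports all positions. Some $\ell$-foot stretch
of it has at most $\ell\,p(w)/w$ pillars. Hence, for every $\ell\ge f$, the
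best $\ell$-foot track $T$ satisfies
\begin{equation}\label{eq:cost}
  \frac{\ell-f+1}{f}\cost(C)\le|T|\le\frac{\ell}{f}\cost(C).
\end{equation}

\subsection{A Randomized Algorithm That Borrows Pillars}

Let $A=1$ if $C$ is balanced, and $A=\lceil R\sqrt t\,\rceil$ otherwise. For a
large constant $K$, to be chosen later, our budget per $f$ feet is
\[
  u=t-\log_q(t/A)+K .
\]
For large $f$ we have $t/2\le u\le t-1$. Put
\[
  a=\Bigl\lfloor\Bigl(1+\frac1A\Bigr)\frac fu\Bigr\rfloor,\qquad
  b=Aa,\qquad m=\lfloor f/b\rfloor-1 .
\]
Then $m\to\infty$, and
\begin{equation}\label{eq:params}
  u\le\frac fa+\frac fb\le u+1\le t,\qquad
  b\le\frac{4Af}{t}=4q^{u-K}.
\end{equation}

Divide the pillar sites into \defn{blocks} $B_i=(ib,(i+1)b]$, and divide each
block into $A$ intervals of length $a$, called \defn{cells}. Divide the
positions into \defn{groups} $W_j=[jb,(j+1)b)$. For every $k\in W_j$,
\begin{equation}\label{eq:under}
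  B_{j+1}\cup\dots\cup B_{j+m}\ \subseteq\ k+[f]\ \subseteq\
  B_j\cup\dots\cup B_{j+m+2}.
\end{equation}
The algorithm supports the groups $W_0,\dots,W_{J-1}$, where $J$ is
arbitrarily large. Every random choice below is made independently.

\medskip\noindent\textbf{Phase 1: Lay a foundation.}
Put one uniformly random pillar in each cell of $B_0,\dots,B_{J+m+1}$.

\medskip\noindent\textbf{Phase 2: Build on credit.}
Start with \defn{debt} $0$. On each day $i=1,\dots,J+m-1$, do the following.
\begin{enumerate}
\item If the debt is positive, decrease it by $1$. Otherwise, put a uniformly
  random pillar in $B_i$.
\item If $i\ge m$, then as long as $W_{i-m}$ contains an unsupported position
  and the debt is less than $R$, put a uniformly random pillar in $B_i$ and
  increase the debt by $1$.
\end{enumerate}

\noindent\textbf{Phase 3: Make repairs.}
For each group that still contains an unsupported position, install the
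pillars of the loop track that support that group. There are at most $2(t+1)$
of them, since $b\le f$.

\medskip
The result always supports all $J$ groups. In counting pillars, we count a
site once for each time it is chosen. Let $D_i$ be the debt at the end of day
$i$, with $D_0=0$. Day $i$ places exactly $1+D_i-D_{i-1}\le R+1$ pillars. This
telescopes, so Phase~2 places at most $J+m+R$ pillars. All the work lies in
showing that Phase~3 is rarely needed.

\subsection{How Many Pillars Does One Group Need?}

For a position $k$ and an interval $I\subseteq k+[f]$, define
\[
  z_k(I)=q\cdot\frac{|I\setminus(C+k)|}{|I|}\in[0,q].
\]
A uniformly random pillar in $I$ fails to support $k$ with probability
$z_k(I)/q$. We measure the unevenness of the car by $\nu_k\ge0$, where
\[
  \nu_k^2=\sum_{\text{cells }I\subseteq k+[f]}(z_k(I)-1)^2 .
\]
Unevenness can hurt us in Phase~2, since the algorithm may happen to put its
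pillars where the car has few wheels. But it helps us in Phase~1, and the
choice of $A$ lets the help absorb the harm.

Consider Phase~1 first. The number $s$ of cells inside $k+[f]$ satisfies
$f/a-2\le s\le t$. The car has $f/q$ holes, so $\sum_I z_k(I)\le f/a\le s+2$,
where the sum is over these cells. By Taylor's theorem for the logarithm,
$z\le\exp\bigl(z-1-(z-1)^2/(2q^2)\bigr)$ for $0\le z\le q$. Therefore
\begin{equation}\label{eq:phase1}
  \Pr[k\text{ is unsupported after Phase 1}]
  \le\prod_I\frac{z_k(I)}{q}
  \le q^{2-f/a}\exp\Bigl(2-\frac{\nu_k^2}{2q^2}\Bigr).
\end{equation}

Now let $k\in W_j$, and call the pillars placed on days $j+1,\dots,j+m$ the
\defn{pillars for $W_j$}. To each of them attach the factor $\max(1,z_k(B))$,
where $B$ is its block. We claim that, in every run of the algorithm, the
product of these factors is at most
\[
  w_k=K_1e^{2\nu_k},
\]
where $K_1\ge1$ is a constant that does not depend on $K$. If $C$ is balanced,
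then $z_k(B)\le1+2qf/(b\ln^2f)=1+O(1/t)$, and there are at most $m+R\le2t$
factors, so the product is $O(1)$. Otherwise, we use that $z_k(B)$ is the
average of $z_k$ over the $A$ cells of $B$, and that each block receives at
most $R+1$ pillars. By Cauchy--Schwarz, the logarithm of the product is at
most
\[
  (R+1)\sum_{i=j+1}^{j+m}|z_k(B_i)-1|
  \le\frac{R+1}{A}\sum_{\text{cells }I\subseteq k+[f]}|z_k(I)-1|
  \le\frac{(R+1)\sqrt t}{A}\,\nu_k\le2\nu_k .
\]
This proves the claim.

Let $Q_j$ be the sum of $w_k$ over the positions $k\in W_j$ that are
unsupported after Phase~1. Since $2\nu-\nu^2/(2q^2)\le2q^2$ for all $\nu$,
\eqref{eq:params} and \eqref{eq:phase1} give
\begin{equation}\label{eq:Q}
  q^{-m}\,\E[Q_j]=O\bigl(b\,q^{-f/a-f/b}\bigr)=O(q^{-K}),
\end{equation}
with implied constants that do not depend on $K$.

Let $X_j$ be the number of pillars for $W_j$ that are placed at a moment when
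$W_j$ still contains an unsupported position. Let $\mathcal H_j$ be the
history consisting of all of Phase~1 and the first $j$ days of Phase~2. We
claim that for every integer $N\ge0$,
\begin{equation}\label{eq:tail}
  \Pr[X_j>N\mid\mathcal H_j]\le Q_j\,q^{-N}.
\end{equation}
Fix a position $k\in W_j$ that is unsupported after Phase~1, and imagine a
gambler who starts with one dollar. Whenever a pillar for $W_j$ is placed, say
in block $B$, she loses everything if it supports $k$. Otherwise her fortune
is multiplied by $q/\max(1,z_k(B))$. The block $B$ is determined before the
pillar is drawn, so her fortune is a nonnegative supermartingale. If the first
$N$ pillars for $W_j$ exist and all fail to support $k$, she then holds at
least $q^N/w_k$ dollars. By Markov's inequality, this has conditional
probability at most $w_kq^{-N}$. If $X_j>N$, then it happens for some such
$k$, and summing over $k$ proves \eqref{eq:tail}.

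Summing two geometric series, we obtain
\[
  \E[q^{X_j/2}\mid\mathcal H_j]
  \le1+\sum_{N\ge0}q^{(N+1)/2}\min(1,Q_jq^{-N})\le1+K_2\sqrt{Q_j}
\]
for a constant $K_2$ that does not depend on $K$. Define
\[
  \theta_j=q^{-m/2}\bigl(1+K_2\sqrt{Q_j}\bigr),\qquad
  \theta=\frac{1-q^{-1/2}}{2}.
\]
By \eqref{eq:Q}, $\E[\theta_j^2]\le2q^{-m}+O(q^{-K})$. We now fix $K$ large
enough that, for large $f$,
\begin{equation}\label{eq:theta}
  \E[q^{(X_j-m)/2}\mid\mathcal H_j]\le\theta_j
  \qquad\text{and}\qquad \E[\theta_j^2]\le\theta^2 .
\end{equation}

\subsection{Keeping the Debt Small}

The debt behaves like the waiting time in Lindley's queueing
recursion~\cite{Lindley}, with an added echo from $m$ days earlier. We have
$D_i=0$ for $i<m$, so consider a day $i\ge m$. If step~2 places no pillar,
then $D_i=\max(D_{i-1}-1,0)$. If it does place one, then $W_{i-m}$ still had
an unsupported position just before the day's last pillar. In that case all
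the pillars for $W_{i-m}$ are counted by $X_{i-m}$, so
$X_{i-m}=m+D_i-D_{i-m}$. In both cases,
\[
  q^{D_i/2}\le1+q^{-1/2}\,q^{D_{i-1}/2}+q^{(X_{i-m}-m)/2}\,q^{D_{i-m}/2}.
\]
Let $y_i$ be the expectation of $q^{D_i/2}$ conditioned on Phase~1. Since
$D_{i-m}$ is determined by $\mathcal H_{i-m}$, and $\theta_{i-m}$ is
determined by Phase~1, \eqref{eq:theta} gives
\[
  y_i\le1+q^{-1/2}y_{i-1}+\theta_{i-m}\,y_{i-m}\quad(i\ge m),
  \qquad y_i=1\quad(0\le i<m).
\]

Unrolling this recursion bounds $y_i$ by a sum over walks that go backward
from $i$, including the empty walk. A \emph{short step} goes back one day and
has weight $q^{-1/2}$. A \emph{long step} goes back $m$ days, say to day $j$,
and has weight $\theta_j$. Each walk contributes the product of its weights.

Suppose that the long steps of a walk land on days $j_1>\dots>j_h$. These days
are at least $m$ apart. By \eqref{eq:under}, $\theta_j$ depends only on the
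Phase~1 pillars in $B_j,\dots,B_{j+m+2}$. Since $2m\ge m+3$, the variables
$\theta_{j_1},\theta_{j_3},\dots$ are mutually independent, and so are
$\theta_{j_2},\theta_{j_4},\dots$. By Cauchy--Schwarz and \eqref{eq:theta},
\[
  \E\Bigl[\prod_{r=1}^h\theta_{j_r}\Bigr]\le
  \Bigl(\prod_{r\text{ odd}}\E[\theta_{j_r}^2]\Bigr)^{1/2}
  \Bigl(\prod_{r\text{ even}}\E[\theta_{j_r}^2]\Bigr)^{1/2}\le\theta^h .
\]
Summing over all sequences of short and long steps, we find that on every day,
\[
  \E[q^{D_i/2}]\le\sum_{r\ge0}(q^{-1/2}+\theta)^r=\frac1\theta=O(1).
\]

A group $W_j$ needs repair only if $D_{j+m}=R$. By Markov's inequality, this
has probability $O(q^{-R/2})=O(t^{-2})$. So Phase~3 places $O(J/t)$ pillars in
expectation, and altogether
\[
  p(Jb)\le A(J+m+2)+(J+m+R)+O(J/t).
\]
Multiply by $f/(Jb)$, let $J\to\infty$, and apply \eqref{eq:params}. This
gives
\[
  \cost(C)\le\frac fa+\frac fb+O\Bigl(\frac{f}{bt}\Bigr)
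  =t-\log_qt+\log_qA+O(1).
\]
Substituting the two values of $A$ yields our upper bound.

\begin{thm}\label{thm:upper}
Let $\varepsilon f\le n\le(1-\varepsilon)f$, $q=f/(f-n)$ and $t=\log_qf$.
Every car $C\subseteq[f]$ with $n$ wheels satisfies
\[
  \cost(C)\le t-\tfrac12\log_qt+O(\log\log t).
\]
If $C$ is balanced, then
\[
  \cost(C)\le t-\log_qt+O(1).
\]
For every $\ell\ge f$, there is an $\ell$-foot track with at most $\ell/f$
times this many pillars.
\end{thm}

\section{A Matching Lower Bound from Linear Algebra}\label{sec:lower}

In this section, $q$ is a fixed prime power, $f$ is a multiple of $q$, and
$n=f-f/q$. The case $q=2$ is Kuszmaul's setting $f=2n$. We want a car for
which avoiding a pillar is a linear condition on the position. Singer's
difference sets~\cite{Singer} have this property, and Alon, Bukh and
Sudakov~\cite[proof of Theorem~1.3(a)]{ABS} used it to construct subsets of
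cyclic groups that contain a translate of every small set. To move their
argument from a loop to a line, we repeat the pattern at least $t$ times along
the car, which makes the ends of the car negligible.

Let $d=\lfloor\log_q(f/t)\rfloor$ and $P=q^d-1$, so that $t\le f/P=O(t)$. Let
$g$ generate the multiplicative group of $\F_{q^d}$, and let
$\Tr:\F_{q^d}\to\F_q$ be the trace. For an offset $x_0$, put
\[
  C_0=\{x\in[f]:\Tr(g^{x+x_0})\ne0\}.
\]
The average of $|C_0|$ over $x_0\in[P]$ is $f(q^d-q^{d-1})/(q^d-1)>n$. Take
the first $x_0$ for which $|C_0|\ge n$, and let $C$ consist of the $n$
smallest elements of $C_0$.

We first check that $C$ is balanced, by the standard method of completing
character sums. Let $\psi$ be a nontrivial additive character of $\F_q$. The
indicator of $\Tr(g^x)=0$ is $\frac1q\sum_{c\in\F_q}\psi(c\Tr(g^x))$. For
$c\ne0$, the sums $\sum_{x=1}^{P}\psi(c\Tr(g^x))e^{2\pi ijx/P}$ are Gauss
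sums, and so have absolute value at most $q^{d/2}$. The indicator of an
interval modulo $P$ has a Fourier expansion whose coefficients have absolute
values summing to $O(\log P)$. So any interval $I$ of at most $P$ integers
contains $|I|/q+O(\sqrt f\log f)$ solutions of $\Tr(g^x)=0$. Splitting $[x]$
into $O(t)$ such intervals gives
\[
  |C_0\cap[x]|=nx/f+O(\sqrt f\log^2f)\qquad\text{for all }x\in[f].
\]
In particular $|C_0\setminus C|=O(\sqrt f\log^2f)$, so $C$ obeys the same
estimate and is balanced.

Now consider any pillars $x_1,\dots,x_r$ with $r<d$. The equations
$\Tr(y\,g^{x_i+x_0})=0$ are $r$ linear conditions on an element $y$ of the
$d$-dimensional space $\F_{q^d}$, so they have a solution $y\ne0$. Among any
$P$ consecutive positions there is a $k$ with $g^{-k}=y$. For this $k$, none
of the numbers $x_i-k$ lies in $C_0$, so position $k$ is unsupported.

Thus, in any track, every interval of $P$ supported positions is served by at
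least $d$ different pillars. One pillar supports positions within a range of
length $f$, so it serves fewer than $f+P$ such intervals. Double counting
gives $(w-P+1)\,d\le(f+P)\,p(w)$. Letting $w\to\infty$,
\[
  \cost(C)\ge\frac{df}{f+P}\ge\frac{d}{1+1/t}\ge d-1\ge t-\log_qt-2 .
\]

The same argument explains why Theorem~\ref{thm:upper} has no analogue on a
loop of length $f$. Take $f=2^d-1$, and let the car be a single period of the
binary pattern. The linear condition for a pillar then depends only on its
residue modulo $f$, so an $f$-periodic track needs at least $\log_2(f+1)$
pillars per period.

Combining the construction with Theorem~\ref{thm:upper}, we have proved the
following.

\begin{thm}\label{thm:lower}
Fix a prime power $q$, let $f$ be a large multiple of $q$, and let $n=f-f/q$.
There is an explicit balanced car $C\subseteq[f]$ with $n$ wheels and
$\cost(C)\ge\log_qf-\log_q\log_qf-2$. Consequently, the maximum cost of a
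balanced car with these parameters is
\[
  \log_qf-\log_q\log_qf+O(1).
\]
\end{thm}

\section{Two Bounds for a Random Car}\label{sec:random}

We now show that a random car is cheaper than the car of
Section~\ref{sec:lower}, by a further $(1+o(1))\log_qt$. This also supplies a
lower bound for the worst case when $q$ is not a prime power. The answer has
the same first two terms as the domination number of a random
graph~\cite{WG}, although a car has far less randomness than a graph.

Make each element of $[f]$ a hole independently with probability $1/q$. The
car has exactly $n$ wheels with probability $\Omega(f^{-1/2})$. So an event of
probability $o(f^{-1/2})$ in this model has probability $o(1)$ for a uniformly
random car with $n$ wheels. Both bounds rely on the following tool.

\begin{thm}[Janson's inequalities {\cite[Theorem 2.18]{JLR}}]\label{thm:janson}
Let $(S_\alpha)$ be a finite family of subsets of $[f]$, and let $H_\alpha$ be
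the event that $S_\alpha$ consists entirely of holes. Let
$\mu=\sum_\alpha\Pr[H_\alpha]$, and let $\Delta$ be the sum of
$\Pr[H_\alpha\cap H_\beta]$ over unordered pairs $\alpha\ne\beta$ with
$S_\alpha\cap S_\beta\ne\emptyset$. The probability that no $H_\alpha$ occurs
is at most $e^{-\mu+\Delta}$, and also at most $e^{-\mu^2/(\mu+2\Delta)}$.
\end{thm}

\subsection{An Application of the Second Moment Method}

For a random car we can use evenly spaced pillars, provided that we choose the
spacing well. The track $P\Z$ supports every position exactly when each
residue class modulo $P$ contains a wheel. Call this event $E_P$.

Let $r=\lceil t-2\log_qt+K'\rceil$, where $K'$ is a large constant. Let
$\mathcal P$ be a set of $\lfloor f/(2(r+1)^2)\rfloor$ consecutive integers
between $f/(r+1)$ and $f/r$. For $P\in\mathcal P$, each residue class modulo
$P$ has at least $r$ elements in $[f]$. The expected number $\mu_P$ of classes
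without a wheel therefore satisfies $\mu_P\le Pq^{-r}\le2tq^{-K'}$, which is
at most $\frac19\ln f$ if $K'$ is large. The classes are disjoint, and
$1-x\ge e^{-x-x^2}$ for $0\le x\le\frac12$, so
\begin{equation}\label{eq:EP}
  \Pr[E_P]\ge\exp(-\mu_P-Pq^{-2r})\ge f^{-1/8}.
\end{equation}

Distinct $P,P'\in\mathcal P$ have least common multiple at least
$PP'/|P-P'|>f$. So a class modulo $P$ and a class modulo $P'$ share at most
one element of $[f]$, and exactly $f$ such pairs of classes share one. Apply
the first inequality of Theorem~\ref{thm:janson} to all $P+P'$ classes. We
have $\Delta\le fq^{1-2r}=f^{-1+o(1)}$, and comparing with \eqref{eq:EP} gives
\[
  \Pr[E_P\cap E_{P'}]\le\bigl(1+f^{-1+o(1)}\bigr)\Pr[E_P]\Pr[E_{P'}].
\]
The expected number of events $E_P$ that occur is at least $f^{7/8-o(1)}$. By
Chebyshev's inequality, at least one occurs, except with probability at most
$f^{-7/8+o(1)}$. In that case $\cost(C)\le f/P\le r+1$.

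\subsection{An Application of the Pl\"unnecke--Ruzsa Inequality}

For the lower bound, redefine
\[
  u=t-2\log_qt-4\log_qR,\qquad\text{so that}\qquad fq^{-u}=t^2R^4 .
\]
We will show that $\cost(C)<u$ is very unlikely. A plain union bound over
tracks is too weak, because a nearly periodic track presents the car with the
same test many times, and so has an unusually good chance of working. We must
show that such tracks are correspondingly rare. Green~\cite{Green} splits a
union bound according to additive structure in a similar way, to study cliques
in random Cayley graphs.

\paragraph{Extracting a short segment.}
Suppose that $\cost(C)<u$. Then some periodic track $T$ of density less than
$u/f$ supports every position. Write $T_k=(T-k)\cap[f]$, and call $|T_k|$ the
\defn{load} of position $k$. Note that $k$ is unsupported exactly when $T_k$
consists entirely of holes. By averaging, some interval $I_0$ of $f$ positions
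has average load at most $u$.

A \defn{segment} consists of an interval $I$ of at most $f$ positions and a
set of at most $2t$ pillars in $I+[f]$. It \defn{works} if these pillars
support all of $I$. The sets $T_k$ for $k\in I$ depend only on the segment. We
identify segments that are translates of each other, so when counting them we
may assume that $\min I=0$ and that the pillars lie in $[2f]$.

Any nonempty set $G\subseteq I_0$ of positions with loads at most $t$
\defn{spans} a working segment. Its interval is $I=[\min G,\max G]$, and its
pillars are
\[
  T\cap(I+[f])=S(\min G)\cup S(\max G),\qquad\text{where }S(k)=T\cap(k+[f]).
\]

Call a segment \defn{light} if at least $f/(2t)$ of its positions have load
less than $u-R$. If $I_0$ has that many such positions, they span a working
light segment. Suppose it does not, and let $G_0\subseteq I_0$ be the set of
positions with load in $[u-R,u+1]$. Looking at the average load,
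\[
  u\ge(u+1)-\frac{|G_0|}{f}(R+1)-\frac{u+1}{2t},
  \qquad\text{and so}\qquad|G_0|\ge\frac{f}{2(R+1)}.
\]
Let $V$ be the set of pillars of the segment spanned by $G_0$, so $|V|\le2t$.

Call $k'$ a \defn{near-copy} of $k$ if $|T_{k'}\setminus T_k|\le R$. Fix
$k\in G_0$, write $S=S(k)$, and let
\[
  D=\{k'-k:\ k'\in G_0\text{ is a near-copy of }k\}.
\]
Then $t/2\le|S|\le t$ and $0\in D\subseteq[-f,f]$. Loads in $G_0$ differ by at
most $R+1$, so $|T_k\setminus T_{k+d}|\le2R+1$ for $d\in D$. This implies that
\begin{equation}\label{eq:periods}
  \text{for each }d\in D,\text{ all but at most }2R+1\text{ elements }x\in S
  \text{ satisfy }x+d\in V .
\end{equation}
Counting such pairs $(x,d)$ gives $|D|(|S|-2R-1)\le|S||V|$, and hence
$|D|\le4t$. The \defn{multiplicity} of $k$ is the power of two $M$ with
$M\le|D|<2M$.

\paragraph{High multiplicity forces structure.}
We now show that $S$ has a short description if $M$ is large. Write $hY$ for
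the $h$-fold sumset $Y+\dots+Y$.

\begin{thm}[Pl\"unnecke and Ruzsa; see \cite{Petridis}]\label{thm:PR}
If $X,Y\subseteq\Z$ are finite and nonempty and $|X+Y|\le\alpha|X|$, then
$|hY|\le\alpha^h|X|$ for every $h\ge1$.
\end{thm}

Let $\Lambda$ be a maximal subset of $D$ whose subset sums are all distinct.
By maximality, each element of $D$ is a combination of elements of $\Lambda$
with coefficients in $\{-1,0,1\}$. Put $h=\lceil\log_2t\rceil+1$. We claim
that $|\Lambda|<16h$. Otherwise, take $Y\subseteq\Lambda$ of size $16h$, and
let $S'=\{x\in S:x+Y\subseteq V\}$. By \eqref{eq:periods},
$|S'|\ge t/2-16h(2R+1)\ge t/4$, and so $|S'+Y|\le2t\le8|S'|$.
Theorem~\ref{thm:PR} then gives
\[
  16^h\le\binom{16h}{h}\le|hY|\le8^h\,t,
\]
which contradicts the choice of $h$.

Next we use Ruzsa's covering argument. Call $x\in S$ good if
$|(x+D)\cap V|\ge|D|/2$. By \eqref{eq:periods}, at most $4R+2$ elements of $S$
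are not good. Take a maximal set $X_0$ of good elements for which the sets
$(x+D)\cap V$ are pairwise disjoint. Then $|X_0|\le4t/M$, and every good
element lies in $X_0+D-D$. Adding the elements that are not good to $X_0$, we
get a set $X\subseteq S$ with
\begin{equation}\label{eq:structured}
  S\subseteq X+\Bigl\{\sum_{\lambda\in\Lambda}c_\lambda\lambda:
  c_\lambda\in\{0,\pm1,\pm2\}\Bigr\},\qquad
  |X|\le\frac{4t}{M}+4R+2,\qquad|\Lambda|<16h .
\end{equation}

Call a set $S$ of at most $t$ integers \defn{$M$-structured} if
\eqref{eq:structured} holds for some $X\subseteq S$ and some set of integers
$\Lambda\subseteq[-f,f]$. Let us count such subsets of $[2f]$. Since $h=O(R)$,
there are $f^{O(t/M+R)}$ choices for $X$ and $\Lambda$. Each choice confines
$S$ to a set of size $t^{O(1)}$, which leaves $t^{O(t)}$ choices for $S$. For
$M\le4t$, the total is
\begin{equation}\label{eq:count}
  \exp\bigl(O(t^2/M+tR)\bigr)\le\exp\bigl(O(Rt^2/M)\bigr).
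\end{equation}

There are only $O(R)$ possible multiplicities. So for some power of two
$M\le4t$, the positions of multiplicity $M$ form a set $G\subseteq G_0$ of
size at least $cf/R^2$, where $c>0$ is a constant. The segment spanned by $G$
has the following two properties, and we say that any segment with them has
\defn{type $M$}.
\begin{itemize}
\item Its set of pillars is the union of two $M$-structured sets.
\item It has a set $G$ of at least $cf/R^2$ positions, each of which has load
  at most $u+1$ and fewer than $2M$ near-copies in $G$.
\end{itemize}
We have shown that if $\cost(C)<u$, then some light segment works, or some
segment of type $M\le4t$ works. Neither class of segments depends on $C$.

\paragraph{The union bound.}
Fix a segment and a set $G$ of its positions. We may assume that no $T_k$ is
empty, since otherwise the segment never works. Let
$\mu=\sum_{k\in G}q^{-|T_k|}$ and
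\[
  \Gamma=\max_{k\in G}\ \sum_{k'\in G:\ T_{k'}\cap T_k\ne\emptyset}
  q^{-|T_{k'}\setminus T_k|}.
\]
For the family $(T_k)_{k\in G}$ we have $\mu+2\Delta\le\mu\Gamma$. By
Theorem~\ref{thm:janson}, the segment works with probability at most
$e^{-\mu/\Gamma}$. If $T_{k'}$ meets $T_k$, then $k'-k$ is a difference of two
pillars of the segment, so each sum defining $\Gamma$ has at most $4t^2$
terms.

For a light segment, let $G$ be the set of positions of load less than $u-R$.
Since $q^R\ge t^4$, we have $\mu\ge\frac{f}{2t}q^{R-u}\ge t^5/2$, while
$\Gamma\le4t^2$. The segment works with probability at most $e^{-t^3/8}$, and
there are only $f^{O(t)}=e^{O(t^2)}$ segments in all.

For a segment of type $M$, use the set $G$ from the definition. Now
\[
  \mu\ge\frac{cf}{R^2}\,q^{-u-1}=\Omega(R^2t^2)
  \qquad\text{and}\qquad\Gamma\le2M+4t^2q^{-R}\le3M .
\]
The segment works with probability at most $\exp(-\Omega(R^2t^2/M))$. By
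\eqref{eq:count}, there are at most $\exp(O(Rt^2/M))$ segments of type $M$,
including the at most $f$ choices for the interval. Summing over all light
segments and all types $M\le4t$,
\[
  \Pr[\cost(C)<u]\le\exp(-\Omega(R^2t))=f^{-\omega(1)}.
\]
Together, the two bounds of this section determine the second-order term for
almost every car.

\begin{thm}\label{thm:random}
Let $\varepsilon f\le n\le(1-\varepsilon)f$, $q=f/(f-n)$ and $t=\log_qf$. With
probability $1-o(1)$, a uniformly random car $C\subseteq[f]$ with $n$ wheels
satisfies
\[
  t-2\log_qt-O(\log\log t)\ \le\ \cost(C)\ \le\ t-2\log_qt+O(1),
\]
and the upper bound is achieved by evenly spaced pillars. In particular, by
Theorem~\ref{thm:upper}, the maximum cost of a car with $n$ wheels in $[f]$ is
$\log_qf-\Theta(\log\log f)$.
\end{thm}

\begin{thebibliography}{99}

\bibitem{ABS}
N.~Alon, B.~Bukh, and B.~Sudakov.
Discrete Kakeya-type problems and small bases.
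\emph{Israel Journal of Mathematics}, 174:285--301, 2009.

\bibitem{BJR}
B.~Bollob\'as, S.~Janson, and O.~Riordan.
On covering by translates of a set.
\emph{Random Structures \& Algorithms}, 38:33--67, 2011. arXiv:0910.3815.

\bibitem{Green}
B.~Green.
Counting sets with small sumset, and the clique number of random Cayley graphs.
\emph{Combinatorica}, 25:307--326, 2005.

\bibitem{JLR}
S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski.
\emph{Random Graphs}. Wiley, 2000.

\bibitem{Kuszmaul}
W.~Kuszmaul.
Train tracks with gaps: Applying the probabilistic method to trains.
In \emph{10th International Conference on Fun with Algorithms}, LIPIcs 157,
article 19, 2020. arXiv:2012.00589.

\bibitem{Lindley}
D.~V. Lindley.
The theory of queues with a single server.
\emph{Proceedings of the Cambridge Philosophical Society}, 48:277--289, 1952.

\bibitem{Lorentz}
G.~G. Lorentz.
On a problem of additive number theory.
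\emph{Proceedings of the American Mathematical Society}, 5:838--841, 1954.

\bibitem{Newman}
D.~J. Newman.
Complements of finite sets of integers.
\emph{Michigan Mathematical Journal}, 14:481--486, 1967.

\bibitem{Petridis}
G.~Petridis.
New proofs of Pl\"unnecke-type estimates for product sets in groups.
\emph{Combinatorica}, 32:721--733, 2012.

\bibitem{Singer}
J.~Singer.
A theorem in finite projective geometry and some applications to number theory.
\emph{Transactions of the American Mathematical Society}, 43:377--385, 1938.

\bibitem{WG}
B.~Wieland and A.~P. Godbole.
On the domination number of a random graph.
\emph{Electronic Journal of Combinatorics}, 8:R37, 2001.

\end{thebibliography}
\end{document}
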